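# Derivative-free separable quadratic modeling for unconstrained optimization with false function values

Claude

*Autonomous unpublished manuscript*

**Abstract**

For a function of $n$ variables that is bounded below and has a Lipschitz Hessian, Custódio, Garmanjani and Raydan showed that $O(n^{19/4}\epsilon^{-3/2})$ exact evaluations suffice to bring the gradient norm below $\epsilon$. Recent accelerated methods lower this count to $O(n^2+n^{4/3}\epsilon^{-3/2})$. We prove that the latter bound survives when many of the values are wrong. Suppose that an adaptive adversary replaces up to $E$ values by arbitrary numbers and that the others are exact or sufficiently accurate. Then a deterministic method needs $O(n^2+n^{4/3}\epsilon^{-3/2}+E)$ evaluations, so a small constant fraction of the evaluation budget may be falsified. A randomized variant, with $E\log(n+1)$ in place of $E$, succeeds with probability $9/10$ even if all the other values carry adversarial errors as large as a small multiple of $\epsilon^{3/2}n^{-1/2}$. Up to logarithmic factors, this noise level is optimal, and the optimal level for deterministic methods is $\epsilon^{3/2}n^{-3/4}$. The methods take $E$, the Lipschitz constant and a bound on the initial gap as inputs.

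**AMS Subject Classification:** 90C56, 90C30, 65K05, 68Q25.

**Keywords:** Derivative-free optimization, quadratic models, corrupted evaluations, worst-case complexity.

## 1 Introduction

This paper concerns the problem

$$\min_{x\in\mathbb R^n} f(x),$$

where $f$ has an $L$-Lipschitz Hessian and can be accessed only through a black box that reports function values. Given $x_0$ with $f(x_0)-\inf f\le\Delta$, we seek an $\epsilon$-stationary point, that is, a point with $\|\nabla f(x)\|\le\epsilon$. We write

$$\omega=\epsilon^{3/2}/\sqrt L,\qquad N=\Delta/\omega .$$

Custódio, Garmanjani and Raydan [10, Theorem 4.2 and Corollary 4.2] combined fully-quadratic models with separable cubic regularization and obtained a bound of $O(n^{19/4}\epsilon^{-3/2})$ evaluations. Finite-difference cubic regularization has a factor of essentially $n^2$ [6]. Doikov and Grapiglia [13] reduced it to $n^{3/2}$ by reusing Hessians, following [12].

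Acceleration gives a further gain. Adil et al. [1], up to logarithms, and Chen et al. [7] reached a cost equivalent to $O(n+n^{1/3}N)$ gradients. Wu et al. [25] proved that this gradient count is optimal over a wide range of dimensions. With exact values and finite differences, it becomes

$$O(n^2+n^{4/3}N) \tag{1}$$

function evaluations, the best bound we know of in the literature.

These bounds rely on correct values, whereas simulations are noisy and sometimes fail without warning. Errors bounded by $\delta$ are treated in [3, 5]. In particular, coordinate central differences resolve a gradient of size $\epsilon$ when $\delta\lesssim\omega n^{-3/4}$ [3]. Nearly sharp noise thresholds are known for second-order stationarity at polynomial cost [17] and for strongly convex minimization [20]. Failures that occur at random are covered by [8]. We are not aware of a result that keeps (1) when the false values are placed by an adversary.

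Two remedies for $E$ false values are immediate. One can take the median of $2E+1$ copies of each evaluation, which multiplies (1) by $2E+1$. One can also protect each gradient with an error-correcting code, at a cost of order $n+E$ per gradient. Both pay for the same $E$ errors at every iteration. We show that it is enough to pay for them once. In the following table, $E$ values are arbitrary and the others have errors of at most $\delta$.

| Result | Method | Evaluations | Admissible $\delta$ |
|---|---|---|---|
| Theorem 4.1 | deterministic | $O(n^2+n^{4/3}N+E)$ | $c\,\omega\,n^{-5/4}\log^{-3/2}(2+E)$ |
| Theorem 4.2 | randomized, success probability $9/10$ | $O(n^2+n^{4/3}N+E\log(n+1))$ | $c\,\omega\,n^{-1/2}$ |
| Corollary 4.2 | deterministic | $O(n^2+n^{4/3}N+E\log(n+1))$ | $c\,\omega\,n^{-3/4}\log^{-3/2}(2+E)$ |

No bound on $\|\nabla^2f\|$ is assumed. We also prove, for $n\ge8$, that a term linear in $E$ is necessary and that the last two noise levels are optimal for their classes of methods, up to logarithms. For $E=\delta=0$ our bounds reduce to (1), which is not claimed as new.

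Our step is a variant of the one in [7], which builds on [11, 16]. The main new ingredient is a quantity, called the defect, that certifies the progress of a whole sequence of accelerated steps and can be checked with only $O(n)$ evaluations. The other tools are borrowed. Decoding by $\ell_1$ fitting comes from [4, 19], and the gain from random orthogonal differences appears in [15, 20]. Backtracking and nested checks originate in searching with lies and in interactive coding [14, 23, 24]. Checking invariants and rolling back is also used in fault-tolerant linear solvers [9].

Section 2 introduces the step and the defect. Section 3 constructs models from corrupted values. Section 4 contains the algorithm and its complexity analysis, Section 5 the lower bounds, and Section 6 some closing comments.

Norms are Euclidean or spectral, $\|\cdot\|_F$ is the Frobenius norm, and $B(x;r)$ is the closed ball with center $x$ and radius $r$. The letters $c$ and $C$ denote positive absolute constants whose values may change. The constants hidden in our $O(\cdot)$ bounds involving $N$ are also absolute.

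## 2 Separable Quadratic Steps

**Assumption 2.1** *The function $f$ is twice continuously differentiable, its Hessian is $L$-Lipschitz, and $f(x_0)-\inf f\le\Delta$.*

Under this assumption, [22, Lemma 1.2.4] gives

$$\left|f(x+s)-f(x)-\nabla f(x)^\top s-\tfrac12s^\top\nabla^2f(x)s\right|\le\tfrac L6\|s\|^3, \tag{2}$$

$$\|\nabla f(x+s)-\nabla f(x)-\nabla^2f(x)s\|\le\tfrac L2\|s\|^2. \tag{3}$$

For a positive integer $T$, to be fixed in Section 3, set

$$r=\tfrac1{10}\sqrt{\epsilon/L},\qquad b=Lr^2=\frac{\epsilon}{100},\qquad D=\frac rT,\qquad \lambda=2LT^2r,\qquad \eta=5bD.$$

Let $\tilde H$ be a symmetric matrix. A *step* from a pair $(z_k,v_k)$ with $\|v_k\|\le D$ first obtains an estimate $g'_k$ of $\nabla f(z_k+v_k/2)$ and computes

$$s_k\in\operatorname*{argmin}_{\|s\|\le D}\ (g_k')^\top s+\tfrac14(s-v_k)^\top\tilde H(s-v_k)+\tfrac\lambda2\|s-v_k\|^2. \tag{4}$$

It then obtains an estimate $g_k$ of the gradient at the midpoint $w_k=z_k+s_k/2$ and sets

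$$z_{k+1}=z_k+s_k,\qquad v_{k+1}=\Pi(v_k-g_k/\lambda),$$

where $\Pi$ is the projection onto $B(0;D)$. As in [10], a Schur factorization of $\tilde H$ makes the objective of (4) separable. The coordinates are then coupled only by the multiplier of the constraint.

A *window* from $p$ consists of $T$ steps, indexed by $W=\{0,\dots,T-1\}$ and started at $(z_0,v_0)=(p,0)$. However wrong the estimates are, all the points used by these steps lie in $B(p;r)$, and any two midpoints are within distance $r$ of each other. We call $\tilde H$ *adequate at $p$* if $\|\tilde H-\nabla^2f(y)\|\le\lambda$ for all $y\in B(p;r)$.

**Definition 2.1** *The defect of a segment $I=\{i,\dots,j-1\}\subseteq W$ is*

$$d(I)=f(z_j)-f(z_i)+\frac\lambda2\left(\|v_j\|^2-\|v_i\|^2\right)+D\,\Big\|\sum_{k\in I}\nabla f(w_k)+\lambda(v_j-v_i)\Big\|.$$

*Let $\bar w_I$ be the mean of the midpoints in $I$. We write $d^*(I)$ for the same expression with the sum replaced by $|I|\,\nabla f(\bar w_I)$, and we put $d^*(\emptyset)=0$.*

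Thus $d^*(I)$ involves one gradient and two function values, whatever the length of $I$. The first lemma shows that an accurate step has a small defect, regardless of any earlier errors.

**Lemma 2.1** *Let Assumption 2.1 hold and let $\tilde H$ be adequate at $p$. If $g_k$ and $g'_k$ have errors of norm at most $b$, then $d(\{k\})\le\frac92bD$.*

**Proof** We drop the index $k$ and mark the index $k+1$ by a superscript $+$. Let $\hat g=g'+\frac12\tilde H(s-v)$ and $u\in B(0;D)$. The optimality conditions for $s$ and $v^+$ give

$$(\hat g+\lambda(s-v))^\top(v^+-s)\ge0,\qquad (g+\lambda(v^+-v))^\top(u-v^+)\ge0.$$

Write $g^\top(s-u)=g^\top(v^+-u)+\hat g^\top(s-v^+)+(g-\hat g)^\top(s-v^+)$. Bounding the first two terms by these conditions and the third by Young's inequality, we obtain

$$g^\top(s-u)\le\frac\lambda2\left(\|v-u\|^2-\|v^+-u\|^2\right)-\frac\lambda2\|s-v\|^2+\frac{\|g-\hat g\|^2}{2\lambda}.$$

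The two gradients are estimated at points that differ by $(s-v)/2$, so adequacy yields $\|g-\hat g\|\le2b+\frac\lambda2\|s-v\|$. The last two terms therefore sum to at most $4b^2/\lambda\le2bD$.

Next, two applications of (2) at $w$ give

$$f(z^+)-f(z)\le\nabla f(w)^\top s+\frac{LD^3}{24}\le\nabla f(w)^\top u+g^\top(s-u)+2bD+\frac{bD}{24}.$$

Together, these inequalities imply

$$f(z^+)-f(z)+\frac\lambda2\left(\|v^+\|^2-\|v\|^2\right)-\left(\nabla f(w)+\lambda(v^+-v)\right)^\top u\le\tfrac92bD.$$

The maximum of the left-hand side over $u\in B(0;D)$ is $d(\{k\})$. $\square$

The next properties hold for arbitrary estimates and arbitrary $\tilde H$.

**Lemma 2.2** *Under Assumption 2.1, every window satisfies the following.*

*(a) $d(I\cup I')\le d(I)+d(I')$ for adjacent segments $I$ and $I'$.*

*(b) $|d^*(I)-d(I)|\le\frac12|I|\,bD$.*

*(c) $d^*(\{0,\dots,k\})\le d^*(\{0,\dots,k-1\})+d(\{k\})+\frac12bD$.*

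*(d) If $d^*(W)\le30br$, then $f(z_T)-f(p)+r\|\nabla f(\bar w_W)\|\le31br$.*

**Proof** Part (a) is the triangle inequality. For (b), apply (3) at $\bar w_I$. The linear terms cancel in the sum, and each remainder has norm at most $Lr^2/2=b/2$.

Part (c) is clear for $k=0$. For $k\ge1$, let $I=\{0,\dots,k-1\}$ and $I'=I\cup\{k\}$. Applying (3) at $\bar w_{I'}$, where the linear terms again cancel, gives

$$\|k\nabla f(\bar w_I)+\nabla f(w_k)-(k+1)\nabla f(\bar w_{I'})\|\le\frac L2\,\frac k{k+1}\|w_k-\bar w_I\|^2\le\frac b2.$$

The triangle inequality now proves (c).

For (d), use $DT=r$ and $\frac\lambda2\|v_T\|^2-\lambda D\|v_T\|\ge-\frac\lambda2D^2=-br$. $\square$

## 3 Derivative-free Models from Corrupted Values

**Assumption 3.1** *An evaluation at $x$ returns a number within $\delta$ of $f(x)$, with at most $E$ exceptions in the entire run. The exceptions, called false values, are arbitrary real numbers. All errors may be chosen with knowledge of $f$, the algorithm, the current point and the whole past, but not of future random choices.*

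Our sample directions come from a theorem of Kashin.

**Lemma 3.1** [18], [2, Lecture 4] *There is an absolute constant $\kappa\in(0,1]$ such that, for every $n$, there exist two orthonormal bases of $\mathbb R^n$ whose vectors $u_1,\dots,u_{2n}$ satisfy*

$$\sum_{i=1}^{2n}|u_i^\top g|\ge\kappa\sqrt n\,\|g\|\qquad\text{for all } g\in\mathbb R^n.$$

We fix such vectors and put $\gamma=\kappa^2/32$. The following lemma is the usual $\ell_1$ decoding argument [4, 19], written for vector-valued data.

**Lemma 3.2** *Let $A$ be a matrix with $n$ columns, let $y_i=Au_i+e_i$, and let $\hat A$ minimize $\sum_i\|y_i-\hat Au_i\|$. For every index set $S$ with $|S|\le\gamma n$,*

$$\|\hat A-A\|_F\le\frac4{\kappa\sqrt n}\sum_{i\notin S}\|e_i\|.$$

**Proof** Let $Z=\hat A-A$. From $\sum_i\|e_i-Zu_i\|\le\sum_i\|e_i\|$ we get

$$\sum_i\|Zu_i\|-2\sum_{i\in S}\|Zu_i\|\le2\sum_{i\notin S}\|e_i\|.$$

Let $|Zu_i|$ be the vector of absolute values of the entries of $Zu_i$. Applying Lemma 3.1 to each row of $Z$ gives

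$$\sum_i\|Zu_i\|\ge\Big\|\sum_i|Zu_i|\Big\|\ge\kappa\sqrt n\,\|Z\|_F.$$

Since $\sum_i\|Zu_i\|^2=2\|Z\|_F^2$, the Cauchy–Schwarz inequality gives $2\sum_{i\in S}\|Zu_i\|\le2\sqrt{2|S|}\,\|Z\|_F\le\frac\kappa2\sqrt n\,\|Z\|_F$. The claim follows. $\square$

A *call* estimates one gradient $\nabla f(x)$ and, when needed, one difference $f(x')-f(x'')$. For the gradient, it forms the $2n$ central differences with radius $h$ along the $u_i$ and applies the fit of Lemma 3.2. For each of the two function values, it takes the median of $2n+1$ evaluations. A call thus uses at most $10n$ evaluations. A *randomized call* first rotates all the $u_i$ by a fresh Haar-distributed matrix $R\in SO(n)$, which preserves Lemmas 3.1 and 3.2.

Each call has a prescribed *accuracy* $a>0$. It is *faulty* if the error in the gradient exceeds $a$ or the error in the difference exceeds $2\delta$.

**Lemma 3.3** *Under Assumptions 2.1 and 3.1, the radius $h$ can be chosen so that the following hold.*

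*(a) If $\delta\le c\,a^{3/2}L^{-1/2}n^{-3/4}$, a deterministic call that receives at most $\gamma n$ false values is not faulty.*

*(b) Let $\alpha\in(0,1)$ and $\delta\le c_\alpha a^{3/2}L^{-1/2}n^{-1/2}$, where $c_\alpha>0$ depends only on $\alpha$. Then the same conclusion holds for a randomized call, outside an event of probability at most $\alpha/n$ given the past.*

**Proof** The medians are within $\delta$ of the true values, because $\gamma n\le n$. For $\|u\|\le1$, define

$$\phi(u)=\frac{f(x+hu)-f(x-hu)}{2h}-\nabla f(x)^\top u.$$

By Lemma 3.2, the gradient error is at most

$$\frac4{\kappa\sqrt n}\sum_i|\phi(Ru_i)|+\frac{8\sqrt n\,\delta}{\kappa h}, \tag{5}$$

where $R$ is the identity in the deterministic case. By (2), $|\phi|\le Lh^2/6$. If $h^2=\kappa a/(8L\sqrt n)$ and $\delta\le\frac56Lh^3$, then (5) is at most $a$. This proves (a).

For (b), let $\Phi(R)=(\sum_i\phi(Ru_i)^2)^{1/2}$. If $n\le2$, then $\Phi\le Lh^2$ for every $R$. Suppose that $n\ge3$. The function $\phi$ is odd, and (3) gives $\|\nabla\phi\|\le Lh^2/2$ on the unit ball. The Poincaré inequality on the sphere, $\operatorname{Var}\phi\le\mathbb E\|\nabla\phi\|^2/(n-1)$, therefore yields $\mathbb E\Phi^2\le L^2h^4$. Moreover, $\Phi$ is $Lh^2$-Lipschitz in the Frobenius norm.

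A 1-Lipschitz function on $SO(n)$ exceeds its mean by $t$ with probability at most $e^{-cnt^2}$ [21, Chapter 5]. Hence, for some $t$ depending only on $\alpha$, we have $\Phi\le(1+t)Lh^2$ with probability at least $1-\alpha/n$. In that event, (5) is at most

$$\frac8\kappa\left((1+t)Lh^2+\frac{\sqrt n\,\delta}h\right).$$

This is at most $a$ when $h^2=\kappa a/(16(1+t)L)$ and $\delta\le\kappa ah/(16\sqrt n)$. $\square$

We can now fix $T$. Let $J$ be the least nonnegative integer for which

$$T=2^J\ell,\qquad \ell=J+1,$$

satisfies $T^3\ge n$ and $T^2\ge12\sqrt n/\kappa$. Then $J\ge1$, $T=\Theta(n^{1/3})$ and $\ell=O(\log(n+1))$.

To *build a Hessian model at $p$*, we make $4n$ calls of accuracy $b$, which return estimates $G_i^\pm$ of $\nabla f(p\pm ru_i)$. We apply the fit of Lemma 3.2 to $y_i=(G_i^+-G_i^-)/(2r)$ and let $\tilde H$ be the symmetric part of the result.

**Lemma 3.4** *Under Assumption 2.1, if at most $\gamma n$ of these calls are faulty, then $\|\tilde H-\nabla^2f(y)\|\le\lambda$ for all $y\in B(p;T^2r)$.*

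**Proof** If neither call for index $i$ is faulty, (3) gives $\|y_i-\nabla^2f(p)u_i\|\le Lr/2+b/r=\frac32Lr$. Lemma 3.2 then yields $\|\tilde H-\nabla^2f(p)\|\le12\sqrt n\,Lr/\kappa\le LT^2r$. Moving from $p$ to $y$ adds at most $LT^2r$. $\square$

## 4 Derivative-free Approach with Checks and Backtracking

Assumptions 2.1 and 3.1 are in force throughout this section. Calls have accuracy $b$ unless another accuracy is stated. We also assume that $2\delta\le bD$. Since $bD$ is of order $\omega n^{-1/3}$, this follows from each of the noise conditions imposed below.

Each step obtains its two gradients by two calls. A *test* of a segment $I$ uses one call to evaluate the formula for $d^*(I)$. If that call has accuracy $a$ and is not faulty, the result $\hat d(I)$ satisfies

$$|\hat d(I)-d^*(I)|\le bD+|I|Da. \tag{6}$$

**Definition 4.1** *A window procedure with tolerance $\beta\in[1,T/2]$ receives $p$ and $\tilde H$, makes at most $21T$ calls, and returns either a window from $p$ or nothing. If $\tilde H$ is adequate at $p$ and fewer than $\beta$ of the calls are faulty, it returns a window with $d^*(W)\le30br$.*

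We construct two such procedures in the subsections below. The outer method keeps a stack of points, so that it can undo moves caused by false values.

**Algorithm 1**

A window procedure and a number $K$ of rounds are given. The stack initially holds only $p_0=x_0$. For $k=0,\dots,K-1$, let $p_i$ be its top entry and perform the following round.

**Step 1:** If $T^2$ divides $k$, build a new Hessian model $\tilde H$ at $p_i$.

**Step 2:** If $i\ge1$, estimate $f(p_i)-f(x_0)$ by the median over $T$ calls. If the median exceeds $-3i\,br$, remove $p_i$ and end the round.

**Step 3:** Run the window procedure from $p_i$. If it returns nothing, end the round.

**Step 4:** Estimate $\|\nabla f(\bar w_W)\|$ by the median over $T$ calls. If the median is at most $37b$, record $\bar w_W$ as a *candidate*. Otherwise, place $p_{i+1}=z_T$ on the stack.

Since $n\le T^3$, the total number of calls is at most

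$$23TK+4n\lceil K/T^2\rceil\le4n+27TK. \tag{7}$$

**Remark 4.1** Suppose that the entries of an initially empty stack are labeled valid or invalid, and consider the number of valid entries minus the number of invalid ones. This difference rises by one when a valid entry is added or an invalid one is removed. Any other single addition or removal lowers it by one. We use this counting rule twice.

A candidate is called *good* if its true gradient has norm at most $38b$.

**Lemma 4.1** *There is an absolute constant $C_1\ge2$ such that, if $F$ calls of Algorithm 1 are faulty, at least $K-C_1F/\beta-334N$ rounds record a good candidate.*

**Proof** Call a round *bad* if at least $\beta$ of its calls in Steps 2–4 are faulty, or if its Hessian model was built with more than $\gamma n$ faulty calls. Since $T^3=O(n)$ and $\beta\le T$, the number of bad rounds satisfies

$$K_{\rm bad}\le\frac F\beta+\frac{T^2F}{\gamma n}\le\frac{C_1F}{2\beta}.$$

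In every round, the top of the stack moves by at most $r$. Hence $B(p_i;r)$ lies within distance $T^2r$ of the point at which the current model was built. By Lemma 3.4, the model is adequate in every round that is not bad. In such a round, the medians of Steps 2 and 4 have errors of at most $br$ and $b$, respectively.

For $i\ge1$, label $p_i$ valid if $f(p_i)\le f(x_0)-(3i+1)br$. Consider a round that is not bad. Step 2 cannot remove a valid entry. If it removes nothing, then $f(p_i)\le f(x_0)-(3i-1)br$, which also holds for $i=0$. Step 3 then returns a window to which Lemma 2.2(d) applies.

If Step 4 records a candidate, that candidate is good. Otherwise $\|\nabla f(\bar w_W)\|>36b$, so $f(z_T)\le f(p_i)-5br$ and the new entry is valid.

Let $P$ be the number of rounds that are not bad and change the stack. By Remark 4.1, at least $P-K_{\rm bad}$ valid entries remain at the end. A valid entry has index at most $\Delta/(3br)\le334N$, so $P\le K_{\rm bad}+334N$. Each of the other $K-K_{\rm bad}-P$ rounds that are not bad records a good candidate. $\square$

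From now on we take

$$F_0=\frac E{\gamma n},\qquad K=\left\lceil20\left(1+334N+C_1F_0/\beta\right)\right\rceil.$$

By (7), the number of evaluations made by Algorithm 1 is then

$$O\left(n^2+n^{4/3}N+ET/\beta\right). \tag{8}$$

It remains to construct window procedures with a large tolerance and to select one of the candidates.

### 4.1 Small-noise Approach

When tests of accuracy $b/T$ are available, backtracking can also be applied to individual steps.

**Procedure A.** Keep a counter $k$, initially zero, together with the steps in $I_k=\{0,\dots,\min(k,T)-1\}$. Perform the following iteration $2T$ times.

- If $k\ge1$, test $I_k$ with accuracy $b/T$. If $\hat d(I_k)>3k\eta$, decrease $k$ by one, first discarding the last step if $k\le T$.
- If $k=0$ at the start of the iteration, or if the test is passed, increase $k$ by one, first computing a new step if $k<T$.

At the end, return the window if $k\ge T$.

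**Lemma 4.2** *Procedure A is a window procedure with tolerance $T/2$.*

**Proof** It makes at most $6T$ calls. Suppose that $\tilde H$ is adequate. Regard the levels $1,\dots,k$ as a stack, and label level $j$ valid if $d^*(I_j)\le(3j-1)\eta$. This label does not change while the level stays on the stack.

Consider an iteration without faulty calls. By (6), its test has error at most $2bD\le\eta$, so no valid level is removed. If the iteration adds a level, then $d^*(I_k)\le(3k+1)\eta$. For $k<T$, Lemmas 2.1 and 2.2(c) give $d^*(I_{k+1})\le(3k+2)\eta$. For $k\ge T$ the same bound holds because $I_{k+1}=I_k$. In both cases the new level is valid.

If fewer than $T/2$ iterations contain a faulty call, Remark 4.1 shows that at least $T$ valid levels remain. One of them has an index between $T$ and $2T$. Thus a window is returned, and $d^*(W)\le6T\eta=30br$. $\square$

The next lemma selects a candidate without using randomness.

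**Lemma 4.3** *Suppose that at most $F_0$ calls are faulty in Algorithm 1 and in the selection that follows it. Let $q\ge0$ be the least integer with $2^qT>2F_0$. Then $O(TK)$ further calls of accuracy $a=b/(q+1)$ suffice to find an $\epsilon$-stationary candidate.*

**Proof** Examine the candidates one at a time. A candidate $y$ goes through phases $j=0,\dots,q$. Phase $j$ estimates $\|\nabla f(y)\|$ by the median over $2^jT$ calls, and rejects $y$ if the median exceeds $38b+(2j+1)a$. The first candidate that passes all phases is returned.

Call a phase *spoiled* if at least half of its calls are faulty. Phase $q$ is never spoiled, so a returned candidate satisfies $\|\nabla f(y)\|\le38b+(2q+2)a=40b<\epsilon$.

Suppose that $y$ is rejected in phase $j\ge1$. The medians of phases $j-1$ and $j$ then differ by more than $2a$, so one of these phases is spoiled. At least $2^{j-2}T$ of the fewer than $2^{j+1}T$ calls spent on $y$ are therefore faulty. All such rejections together cost at most $8F_0$ calls. Rejections in phase 0 cost at most $TK$ calls, and the returned candidate costs at most $2T+8F_0$. The total is $O(TK)$.

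Finally, rejecting a good candidate in any phase requires at least $T/2$ faulty calls. By Lemma 4.1 there are at least $19K/20>2F_0/T$ good candidates, so some candidate is returned. $\square$

**Theorem 4.1** *Let Assumptions 2.1 and 3.1 hold with*

$$\delta\le c\,\omega\,n^{-5/4}\log^{-3/2}(2+E).$$

*Then Algorithm 1, with deterministic calls, Procedure A and the selection of Lemma 4.3, returns a point $\hat x$ with $\|\nabla f(\hat x)\|\le\epsilon$. The number of function evaluations is*

$$O\left(n^2+n^{4/3}\sqrt L\,\Delta\,\epsilon^{-3/2}+E\right).$$

**Proof** The accuracies required are $b$, $b/T$ and $b/(q+1)$, where $T=O(n^{1/3})$ and $q+1=O(\log(2+E))$. Lemma 3.3(a) applies to each of them. Every faulty call thus uses more than $\gamma n$ false values, so at most $F_0$ calls are faulty. The result follows from Lemmas 4.2 and 4.3 and from (8) with $\beta=T/2$. $\square$

Taking $E$ proportional to the budget gives the following consequence.

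**Corollary 4.1** *Let Assumption 2.1 hold and let $Q\ge C(n^2+n^{4/3}N)$. A deterministic method finds an $\epsilon$-stationary point within $Q$ evaluations whenever at most $cQ$ of the values are false and the others are exact.*

### 4.2 Large-noise Approach

At higher noise levels, calls have only accuracy $b$. A test of a long segment can then no longer resolve the defect of a single step. We compensate by testing segments of several lengths. By (6) and Lemma 2.2(b), a test of accuracy $b$ that is not faulty satisfies

$$|\hat d(I)-d(I)|\le\eta|I|. \tag{9}$$

**Procedure B.** A *trial of level $j$* produces a segment $I$ of $2^j\ell$ steps, as follows.

- For $j=0$, it performs $\ell$ steps. For $j\ge1$, it produces two consecutive accepted trials of level $j-1$.
- It then tests $I$ exactly $2^j$ times, and is *accepted* if the median is at most $3\eta|I|$.
- If it is rejected, its steps are discarded and a new trial of level $j$ begins from the same pair $(z,v)$.

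The procedure returns the first accepted trial of level $J$. It stops and returns nothing if it reaches $21T$ calls before that.

**Lemma 4.4** *Procedure B is a window procedure with tolerance $2^{J-1}=T/(2\ell)$.*

**Proof** Suppose that $\tilde H$ is adequate. A trial *owns* its own tests, together with the calls of its steps if $j=0$, or the calls owned by its two accepted halves if $j\ge1$. A trial of level $j$ owns $2^j(2\ell+j+1)\le3\ell2^j$ calls. Let $m(I)$ be the number of faulty calls among them. Call a trial *sound* if fewer than half of its own $2^j$ tests are faulty.

We prove two statements by induction on $j$. First, every trial satisfies $m(I)\ge2^{j-2}$ or

$$d(I)\le\eta|I|+12\eta\ell\,m(I). \tag{10}$$

Second, every sound accepted trial satisfies (10).

For $j=0$, either $m(I)\ge1$, or Lemmas 2.1 and 2.2(a) give (10). For $j\ge1$, if both halves are sound, then (10) follows from the induction hypothesis and Lemma 2.2(a). If a half is not sound, then $m(I)\ge2^{j-2}$. This proves the first statement.

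By (9), a sound accepted trial has $d(I)\le4\eta|I|=\eta|I|+3\eta\ell2^j$. This implies (10) whenever $m(I)\ge2^{j-2}$, and so the second statement follows from the first.

Now consider a rejected trial. If it is not sound, then $m(I)\ge2^{j-1}$. If it is sound, then (9) gives $d(I)>2\eta|I|$, and the first statement gives $m(I)\ge2^j/12$. In either case, the trial owns at most $36\ell\,m(I)$ calls.

Distinct rejected trials own disjoint sets of calls. At any moment, the remaining calls form an initial part of a run without rejections, so there are at most $3T$ of them. If fewer than $2^{J-1}$ calls are faulty, the total therefore stays below $3T+36\ell2^{J-1}=21T$.

Hence a trial of level $J$ is accepted, and it is sound. By (9) and Lemma 2.2(b), $d^*(W)\le4\eta T+\frac12br\le30br$. $\square$

**Theorem 4.2** *Let Assumptions 2.1 and 3.1 hold with $\delta\le c\,\omega\,n^{-1/2}$. Run Algorithm 1 with randomized calls and Procedure B. Return a uniformly chosen candidate, or $x_0$ if there is none. The returned point is $\epsilon$-stationary with probability at least $9/10$, and the number of function evaluations is always*

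$$O\left(n^2+n^{4/3}\sqrt L\,\Delta\,\epsilon^{-3/2}+E\log(n+1)\right). \tag{11}$$

**Proof** The count is (8) with $T/\beta=2\ell$. Let $U$ be the number of calls in which the exceptional event of Lemma 3.3(b) occurs. At most $F_0+U$ calls are faulty. By (7),

$$\frac{\mathbb EU}\beta\le\frac\alpha{n\beta}(4n+27TK)\le\alpha\left(4+\frac{54\ell K}n\right)\le C\alpha K.$$

Fix an absolute $\alpha$ such that $C_1\mathbb EU/\beta\le K/20$, and choose $c$ accordingly. By Lemma 4.1, the expected number of good candidates is at least $9K/10$. There are at most $K$ candidates, so the chosen one is good with probability at least $9/10$. $\square$

Procedure B can also be used with deterministic calls. Only the accuracies $b$ and $b/(q+1)$ are then needed, and the proof of Theorem 4.1, with Lemma 4.4 in place of Lemma 4.2, gives the following.

**Corollary 4.2** *Let Assumptions 2.1 and 3.1 hold with $\delta\le c\,\omega\,n^{-3/4}\log^{-3/2}(2+E)$. Then a deterministic method finds an $\epsilon$-stationary point within the evaluation bound (11).*

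## 5 Limits on the Admissible Errors

In this section $n\ge8$, $x_0=0$, and $L,\Delta,\epsilon>0$ are arbitrary. An *instance* is a function and a black box that satisfy Assumptions 2.1 and 3.1. The first bound hides a random direction under the noise, a device also used in [17, 20].

**Theorem 5.1** *Suppose that $E\ge Q$ or $\delta\ge C\omega\sqrt{\log(2Q)/n}$. For every randomized method that makes at most $Q$ evaluations, there is an instance on which it returns an $\epsilon$-stationary point with probability at most $1/4$.*

**Proof** Let $v$ be uniform on $\{\pm n^{-1/2}\}^n$. Hoeffding's inequality gives, for $x\ne0$,

$$\mathbb P\left(|v^\top x|\ge\tau\|x\|\right)\le2e^{-n\tau^2/2}. \tag{12}$$

Fix a smooth function $\chi$ with values in $[0,1]$ that equals one on $[0,1]$ and zero on $[2,\infty)$. Define

$$f_v(x)=\tfrac\mu2\|x\|^2+2\epsilon\,(v^\top x)\,\chi(\|x\|/\rho).$$

The first and third derivatives of the second term have norms at most $C\epsilon$ and $C\epsilon/\rho^2$. Taking $\rho$ to be a large constant multiple of $\sqrt{\epsilon/L}$ makes the Hessian $L$-Lipschitz.

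For $\mu$ large enough, the initial gap is at most $2\epsilon^2/\mu\le\Delta$, and every $\epsilon$-stationary point has $\|x\|<\rho$. Such a point satisfies $\|\mu x+2\epsilon v\|\le\epsilon$. Consequently $x\ne0$ and $|v^\top x|\ge\frac{\sqrt3}2\|x\|$.

Let the black box return $\frac\mu2\|x\|^2$ whenever Assumption 3.1 permits, and $f_v(x)$ otherwise. Compare this with the run in which every answer is $\frac\mu2\|x\|^2$, which is independent of $v$. If $E\ge Q$, the two runs coincide.

Otherwise, take $\tau^2=2\log(16Q)/n$. By (12), with probability at least $7/8$, every point $x$ evaluated in the comparison run has $|f_v(x)-\frac\mu2\|x\|^2|\le4\epsilon\rho\tau\le\delta$. The runs then coincide again.

The output of the comparison run is $\epsilon$-stationary for $f_v$ with probability at most $2e^{-3n/8}<1/8$. The success probability, averaged over $v$, is therefore at most $1/4$. $\square$

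Deterministic methods fail at a lower noise level, because the function can be adjusted around their sample points.

**Theorem 5.2** *Suppose that $\delta\ge C\omega\,n^{-3/4}\log^{7/4}(2Q)$. Every deterministic method that makes at most $Q$ evaluations fails to return an $\epsilon$-stationary point on some instance with $E=0$.*

**Proof** Let $\tau^2=2\log(2Q^2)/n$. If $\tau>1/2$, then $n=O(\log(2Q))$ and the claim follows from Theorem 5.1. Assume that $\tau\le1/2$.

Run the method with the answers $\frac\mu2\|x\|^2$, where $\mu=18\epsilon^2/\Delta$. Let $y_1,\dots,y_Q$ be the evaluated points, padded if necessary, and let $\hat x$ be the output. By (12) and a union bound, some unit vector $v$ satisfies $|v^\top(y_i-y_j)|\le\tau\|y_i-y_j\|$ for all $i,j$. After a change of sign, we may assume that $v^\top\hat x\ge0$. Define

$$\psi_i(x)=\frac{v^\top y_i}\tau+\sqrt{\rho^2+\|x-y_i\|^2},\qquad \psi(x)=-\rho\log\sum_{i=1}^Qe^{-\psi_i(x)/\rho},$$

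$$f(x)=\tfrac\mu2\|x\|^2+4\epsilon\left(v^\top x-\tau\psi(x)\right).$$

The number $\min_i\psi_i(y_j)$ lies between $v^\top y_j/\tau$ and $v^\top y_j/\tau+\rho$. Also, $\psi$ differs from $\min_i\psi_i$ by at most $\rho\log Q$. Hence

$$\left|f(y_j)-\tfrac\mu2\|y_j\|^2\right|\le4\epsilon\tau\rho\log(eQ). \tag{13}$$

Take averages over $i$ with weights proportional to $e^{-\psi_i/\rho}$. Along any line with a unit direction, $\psi'=\mathbb E\psi_i'$ and

$$\psi'''=\mathbb E\psi_i'''-3\rho^{-1}\operatorname{Cov}(\psi_i',\psi_i'')+\rho^{-2}\,\mathbb E(\psi_i'-\mathbb E\psi_i')^3.$$

Since $|\psi_i'|\le1$, $|\psi_i''|\le1/\rho$ and $|\psi_i'''|\le C/\rho^2$, we obtain $\|\nabla\psi\|\le1$ and $|\psi'''|\le C/\rho^2$. By polarization, the Hessian of $f$ is $L$-Lipschitz when $\rho$ is a large constant multiple of $\sqrt{\epsilon\tau/L}$. With this choice, the right-hand side of (13) is at most $C\omega\tau^{3/2}\log(eQ)\le\delta$.

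The second term of $f$ is $6\epsilon$-Lipschitz, so the initial gap is at most $18\epsilon^2/\mu=\Delta$. The answers given are therefore admissible for $f$. However, $v^\top\nabla f(\hat x)\ge4\epsilon(1-\tau)\ge2\epsilon$. $\square$

## 6 Conclusions and Final Remarks

Under the smoothness assumption used for fully-quadratic models in [10], an $\epsilon$-stationary point can be found with $O(n^2+n^{4/3}N+E)$ evaluations when $E$ of them are arbitrary and the rest are sufficiently accurate. At the price of a factor $\log(n+1)$ on $E$, the remaining values may be as noisy as any method can tolerate, up to logarithms. The lower bounds concern the term in $E$ and the noise levels. They make no claim about the terms $n^2$ and $n^{4/3}N$.

The results count function evaluations, and no numerical experiments have been carried out. The constants are not optimized, and the fraction in Corollary 4.1 is small. Each gradient fit is a linear program, and each Hessian fit is a second-order cone program. The sample directions depend only on $n$ but come from an existence theorem. In contrast with the adaptive regularization of [10], the method must be given $L$, while $\Delta$ and $E$ serve only to set the number of rounds and the final selection.

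We leave open whether the logarithm in (11) can be removed at the highest noise level, and how large the tolerable fraction of false values can be.
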